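\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A finite-dimensional proof for alternating minimization]
{A finite-dimensional convergence proof for the alternating estimation and identification of a linear continuous-time system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Aubin-Frankowski, Bensoussan and Qin for the scheme that alternately estimates the state of a linear continuous-time system and identifies its matrices. By shooting, the optimal trajectory is a continuous function of the matrices. The theorem then follows from one descent inequality on the matrices alone, with no coercivity estimate and no weak compactness in function spaces.
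\end{abstract}

\maketitle

\section{Introduction}

When a latent variable obeys a linear differential equation with unknown coefficients, its trajectory and the coefficients have to be recovered from the same data. Aubin-Frankowski, Bensoussan and Qin \cite{ABQ} do so by minimizing a nonconvex least-squares functional, in turn over the trajectory and over the matrices. Their main result \cite[Theorem 5.1]{ABQ} states that the cost decreases, that the iterates are bounded, that their increments tend to zero, and that their cluster points satisfy the first-order optimality conditions. A discrete-time precursor is \cite[Theorem 9]{BGRT}. We refer to \cite{XuYin} for the theory of such block descents in finite dimension, and to \cite{RB} for its application to discretized differential equations.

The difficulty specific to continuous time is that one block is infinite-dimensional. The proof in \cite{ABQ}, the only one we know of, works in that space. It computes the exact decrease of the cost in both blocks and converts bounds on the cost into bounds in a Sobolev norm, which requires a coercivity estimate uniform along the iterations. It then extracts weakly convergent subsequences of states and covectors, upgrades their convergence through the compact embedding of $H^1$ into $C^0$, and passes to the limit in a forward-backward system.

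We replace all these steps by one observation. The optimal trajectory for given matrices is obtained by solving an invertible linear system of the size of the state, so it depends continuously on the matrices. The iterates are thus the image, under a fixed continuous map, of a bounded sequence of matrices, and they inherit its properties. The same linear system shows that the algorithm is well defined, so no existence theorem in Hilbert space is needed either. The proof uses no result from the literature beyond the variation of constants formula.

The tools are classical. Eliminating the variables that enter a least-squares problem linearly is the variable projection idea of Golub and Pereyra \cite{GP}; see \cite{CB} for a related use of optimal control to estimate the parameters of linear differential equations. For shooting we refer to \cite{Keller}, and for the Hamiltonian equations of Kalman smoothing to \cite{KSH}. Our descent inequality is the matrix half of the computation in \cite{ABQ,BGRT}. Our contribution is to show that this half, together with continuity, gives the whole theorem.

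\section{The model}

We keep the setting of \cite{ABQ}, where its Bayesian interpretation can be found. The data are a horizon $T>0$, an input $v\in L^2(0,T;\R^d)$, an output $y\in L^2(0,T;\R^p)$, a vector $x_0\in\R^N$, matrices $G\in\R^{N\times m}$ and $C\in\R^{p\times N}$, symmetric positive definite matrices $\Pi_0,Q,R$ of sizes $N,m,p$, and weights $\alpha,\beta>0$. A star denotes transposition, and $|a|_S^2=Sa\cdot a$.

The unknown matrices $A\in\R^{N\times N}$ and $B\in\R^{N\times d}$ are placed side by side in $\theta=(A\;\,B)\in\Theta:=\R^{N\times(N+d)}$, and $\theta_0=(A_0\;\,B_0)$ is a given prior. We equip $\Theta$ with the inner product $\langle\theta,\delta\rangle=\tr(\theta\delta^*)$ and its norm $|\cdot|$. The full unknown is $Z=(\theta,x,w)$, in the Hilbert space
\[
\cZ=\Theta\times H^1(0,T;\R^N)\times L^2(0,T;\R^m),\qquad
\|Z\|^2=|\theta|^2+|x(0)|^2+\int_0^T\big(|\dot x|^2+|w|^2\big)\,dt .
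\]
The cost to be minimized is
\begin{multline}\label{eq:J}
J(Z)=\frac\alpha2|\theta-\theta_0|^2+\frac12|x(0)-x_0|^2_{\Pi_0^{-1}}\\
+\frac12\int_0^T\Big(\beta|\dot x-Ax-Bv-Gw|^2+|w|^2_{Q^{-1}}+|y-Cx|^2_{R^{-1}}\Big)\,dt .
\end{multline}
Set $\Sigma=GQG^*+I/\beta$. The optimality conditions involve a covector $q\in H^1(0,T;\R^N)$. They consist of the two-point boundary problem
\begin{gather}
\dot x=Ax+Bv-\Sigma q,\qquad -\dot q=A^*q-C^*R^{-1}(y-Cx),\label{eq:ode}\\
x(0)=x_0-\Pi_0q(0),\qquad q(T)=0,\label{eq:bc}
\end{gather}
and of the relations
\begin{gather}
w=-QG^*q,\label{eq:w}\\
\alpha(A-A_0)+\int_0^Tq\,x^*\,dt=0,\qquad \alpha(B-B_0)+\int_0^Tq\,v^*\,dt=0.\label{eq:AB}
\end{gather}
Note that \eqref{eq:ode} and \eqref{eq:w} express $q$ in terms of $Z$:
\begin{equation}\label{eq:q}
q=-\beta(\dot x-Ax-Bv-Gw).
\end{equation}

\begin{remark}[Misprints]
Conditions \eqref{eq:ode}--\eqref{eq:AB} are \cite[(4.6)--(4.8)]{ABQ} with three misprints corrected. The arXiv version has $GQ^{-1}G^*$ for $GQG^*$, $C^*R^{-1}C(y-Cx)$ for $C^*R^{-1}(y-Cx)$, and $B-A_0$ for $B-B_0$. The first conflicts with \eqref{eq:w} and \eqref{eq:q}, which both appear there, and the other two with the sizes of the matrices.
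\end{remark}

\section{Minimum for fixed matrices and necessary condition}

We begin with the minimization over the trajectory.

\begin{proposition}\label{prop}
For every $\theta\in\Theta$, problem \eqref{eq:ode}--\eqref{eq:bc} has a unique solution $(x_\theta,q_\theta)$, and $\theta\mapsto(x_\theta,q_\theta)$ is continuous from $\Theta$ to $H^1(0,T;\R^{2N})$. With $w_\theta=-QG^*q_\theta$, the pair $(x_\theta,w_\theta)$ is the unique minimizer of $J(\theta,\cdot,\cdot)$.
\end{proposition}

\begin{proof}
Take $\eta=q(0)\in\R^N$ as the unknown. For $u=(x,q)$, system \eqref{eq:ode} reads $\dot u=H_\theta u+f_\theta$, where the constant matrix $H_\theta$ and the function $f_\theta=(Bv,C^*R^{-1}y)\in L^2$ are affine in $\theta$. Its solution under the first condition in \eqref{eq:bc} is
\begin{equation}\label{eq:duhamel}
u(t)=e^{tH_\theta}\begin{pmatrix}x_0-\Pi_0\eta\\ \eta\end{pmatrix}+\int_0^te^{(t-s)H_\theta}f_\theta(s)\,ds .
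\end{equation}
It depends continuously on $(\theta,\eta)$ in the uniform norm, hence in $H^1$ because $\dot u=H_\theta u+f_\theta$. In particular $q(T)=D_\theta\eta+c_\theta$, with $D_\theta\in\R^{N\times N}$ and $c_\theta\in\R^N$ continuous in $\theta$.

The vector $D_\theta\eta$ is the value of $q(T)$ when $x_0,v,y$ are replaced by zero. In that case $\frac{d}{dt}(q\cdot x)=-|q|_\Sigma^2-|Cx|^2_{R^{-1}}\le0$, so
\[
D_\theta\eta\cdot x(T)\le q(0)\cdot x(0)=-|\eta|_{\Pi_0}^2 .
\]
Thus $D_\theta$ is injective, hence invertible, and $q(T)=0$ holds exactly for $\eta=-D_\theta^{-1}c_\theta$. This vector is continuous in $\theta$, which proves the first assertion.

Now write $(x,q,w)=(x_\theta,q_\theta,w_\theta)$ and expand $J(\theta,x+h,w+k)-J(\theta,x,w)$ for $(h,k)\in H^1\times L^2$. Using \eqref{eq:q}, and then \eqref{eq:ode}--\eqref{eq:w}, we find that its linear part is
\begin{align*}
&\Pi_0^{-1}(x(0)-x_0)\cdot h(0)+\int_0^T\Big(-q\cdot(\dot h-Ah-Gk)+Q^{-1}w\cdot k-R^{-1}(y-Cx)\cdot Ch\Big)dt\\
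&\qquad=-q(0)\cdot h(0)-\int_0^T\big(q\cdot\dot h+\dot q\cdot h\big)\,dt=-q(T)\cdot h(T)=0 .
\end{align*}
By \eqref{eq:J}, its quadratic part is a sum of squares. It vanishes only if $k=0$, $h(0)=0$ and $\dot h=Ah$, that is, only if $(h,k)=0$.
\end{proof}

We set $Z_\theta=(\theta,x_\theta,w_\theta)$, let $z_\theta(t)\in\R^{N+d}$ be the column vector $(x_\theta(t),v(t))$, and define
\[
g(\theta)=\alpha(\theta-\theta_0)+\int_0^Tq_\theta z_\theta^*\,dt,\qquad
M(\theta)=\alpha I+\beta\int_0^Tz_\theta z_\theta^*\,dt\succeq\alpha I .
\]
By Proposition \ref{prop}, $Z_\theta$, $g(\theta)$ and $M(\theta)$ are continuous in $\theta$. Moreover, conditions \eqref{eq:ode}--\eqref{eq:AB} on $Z=(\theta,x,w)$ say exactly that
\begin{equation}\label{eq:opt}
Z=Z_\theta\quad\text{and}\quad g(\theta)=0 .
\end{equation}
If we change $\theta$ into $\theta+\delta$ while keeping $(x_\theta,w_\theta)$, then by \eqref{eq:q} the residual $\dot x-Ax-Bv-Gw$ becomes $-q_\theta/\beta-\delta z_\theta$. Expanding the squares in \eqref{eq:J} gives
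\begin{equation}\label{eq:expand}
J(\theta+\delta,x_\theta,w_\theta)=J(Z_\theta)+\langle g(\theta),\delta\rangle+\frac12\langle\delta M(\theta),\delta\rangle .
\end{equation}
Together with Proposition \ref{prop}, this also shows that \eqref{eq:opt} holds at any minimum of $J$.

\section{Alternating minimization algorithm}

Starting from the prior $\theta_0$, the algorithm of \cite{ABQ} generates $Z^n=(\theta_n,x_n,w_n)$ by
\[
(x_n,w_n)=\argmin_{x,w}J(\theta_n,x,w),\qquad
\theta_{n+1}=\argmin_{\theta}J(\theta,x_n,w_n),\qquad n\ge0 .
\]
By Proposition \ref{prop} and \eqref{eq:expand}, both steps are uniquely defined. With $\delta_n=\theta_{n+1}-\theta_n$, they read
\begin{equation}\label{eq:algo}
Z^n=Z_{\theta_n},\qquad \delta_nM(\theta_n)=-g(\theta_n).
\end{equation}
We can now prove \cite[Theorem 5.1]{ABQ}.

\begin{theorem}\label{thm}
The values $J(Z^n)$ are nonincreasing. The iterates $Z^n$ stay in a compact, hence bounded, subset of $\cZ$, and $\|Z^{n+1}-Z^n\|\to0$. If a subsequence of $(Z^n)$ converges, even weakly, then it converges in norm and its limit satisfies \eqref{eq:ode}--\eqref{eq:AB}.
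\end{theorem}

\begin{proof}
The optimality of $(x_{n+1},w_{n+1})$, followed by \eqref{eq:expand} and \eqref{eq:algo}, gives
\begin{equation}\label{eq:descent}
J(Z^{n+1})\le J(\theta_{n+1},x_n,w_n)=J(Z^n)-\frac12\langle\delta_nM(\theta_n),\delta_n\rangle\le J(Z^n)-\frac\alpha2|\delta_n|^2 .
\end{equation}
So $J(Z^n)$ is nonincreasing and, as $J\ge0$, we have $\delta_n\to0$.

Since $\frac\alpha2|\theta_n-\theta_0|^2\le J(Z^n)\le J(Z^0)$, all the $\theta_n$ lie in one closed ball of the finite-dimensional space $\Theta$. On this ball, the continuous map $\theta\mapsto Z_\theta$ has a compact image, which contains every $Z^n$. It is also uniformly continuous there, whence $\|Z^{n+1}-Z^n\|\to0$.

Finally, suppose that $Z^{n_j}$ converges weakly to $\widehat Z=(\widehat\theta,\widehat x,\widehat w)$. Then $\theta_{n_j}\to\widehat\theta$, so $Z^{n_j}\to Z_{\widehat\theta}$ in norm and $\widehat Z=Z_{\widehat\theta}$. By \eqref{eq:algo}, $g(\widehat\theta)=-\lim_j\delta_{n_j}M(\theta_{n_j})=0$. Hence $\widehat Z$ satisfies \eqref{eq:opt}.
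\end{proof}

\begin{remark}[Convergence of the whole sequence]
The reduction \eqref{eq:algo} gives more than Theorem \ref{thm} when combined with the following result \cite[Theorem 3.2]{AMA}. Let $F$ be real-analytic on a Euclidean space, and let $(\theta_n)$ be a bounded sequence. Assume that, for some $\sigma>0$ and all $n$,
\[
F(\theta_n)-F(\theta_{n+1})\ge\sigma\,|\nabla F(\theta_n)|\,|\theta_{n+1}-\theta_n| ,
\]
and that $F(\theta_{n+1})=F(\theta_n)$ implies $\theta_{n+1}=\theta_n$. Then $(\theta_n)$ converges.

Take $F(\theta)=J(Z_\theta)$. Expanding the exponentials in \eqref{eq:duhamel} shows that $u\in H^1$ is analytic in $(\theta,\eta)$. Hence $D_\theta^{-1}c_\theta$ and $Z_\theta$ are analytic in $\theta$, and so is $F$, because $J$ is a continuous polynomial on $\cZ$. By Proposition \ref{prop}, $F(\theta+\delta)$ is at most the right-hand side of \eqref{eq:expand}, with equality at $\delta=0$, so $\nabla F=g$. By \eqref{eq:algo} and \eqref{eq:descent}, both hypotheses hold, with $\sigma=\alpha/(2\mu)$ and $\mu$ a bound on the operator norms of the $M(\theta_n)$. Therefore the entire sequence $Z^n=Z_{\theta_n}$ converges in norm to a solution of \eqref{eq:ode}--\eqref{eq:AB}. As in \cite[Theorem 5.1]{ABQ}, the conclusion is stationarity; we do not claim that the limit is a local minimum.
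\end{remark}

\end{document}
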